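# OPTIMAL RATES OF CONVERGENCE FOR THE COVARIANCE STRUCTURE OF SPARSE LONGITUDINAL DATA

Claude

*Autonomous unpublished manuscript*

## Summary

We study estimation of the within-unit covariance function when each of $n$ units is measured at a fixed number $m$ of random times, whose joint density is known and bounded above and below. The underlying process has Hölder smoothness $s$ in eighth mean, and need be neither stationary nor Gaussian. In the absence of measurement error we find the minimax rate of convergence, including all logarithmic factors, for every $m\ge3$ and every $s>0$. The whole covariance function can be estimated at the parametric rate if and only if $m\ge5$ and $s>3/2$. For the leading principal component, when its eigenvalue is isolated, the condition is $m\ge4$ and $s>3/2$. With three measurements and $s\ge1$, the optimal integrated squared error for the covariance is of order $n^{-(4s+1)/(4s+2)}$. With measurement error of fixed size it is of order $n^{-2s/(2s+1)}$ for every $m\ge2$, with no logarithmic factor. The results extend to semi-parametric regression with a smooth mean curve and covariates which are smooth trends plus independent noise.

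*Key words:* Covariance function; longitudinal data; measurement error; minimax rate; nuclear norm; principal components; semi-parametric regression.

## 1. Introduction

In a sparse longitudinal study many units are each measured on a few occasions, which differ from unit to unit. Moyeed & Diggle (1994), following Zeger & Diggle (1994), analysed semi-parametric regression in this setting. They divided the random variation into a serially correlated process and measurement error, and treated the resulting covariance matrix as given. In practice the covariance has to be estimated. It supplies the weights for efficient regression (Fan *et al.*, 2007; Li, 2011; Cheng *et al.*, 2016), and its eigenfunctions describe how units differ from one another (Yao *et al.*, 2005).

With a fixed number $m$ of measurements per unit, this is regarded as a smoothing problem with a non-parametric rate. For twice differentiable curves, Hall *et al.* (2006) showed that the optimal squared error for an eigenfunction is $n^{-4/5}$, and obtained the parametric rate when $m$ grows faster than $n^{1/4}$. For curves with $s$ derivatives, Cai & Yuan (2010) bounded the optimal squared error for the covariance between $n^{-2s/(2s+1)}$ and $(n/\log n)^{-2s/(2s+1)}$. Later work includes Li & Hsing (2010), Wang *et al.* (2022), Gupta & Sriperumbudur (2026) and Yan & Yao (2026). The lower bounds known to us for this design assume measurement error of positive variance.

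In this paper we show that, for smooth processes, the non-parametric rate is due to the measurement error. Without it, five measurements per unit are necessary and sufficient for root-$n$ estimation of the covariance function, and four for its leading eigenfunction. We find the exact rates for all $m\ge3$ and all degrees of smoothness. Our method also removes the logarithm from the upper bound when measurement error is present.

Two devices are used. The first converts chance clusters of measurement times into unbiased estimates of wavelet coefficients. It is related to difference-based regression (Yatchew, 1997) and to random quadrature rules which are exact for polynomials (Ermakov & Zolotukhin, 1960). The second exploits positive definiteness through a separate nuclear-norm constraint for each pair of resolution levels. Nuclear-norm methods are standard in matrix estimation (Koltchinskii *et al.*, 2011), and were applied to covariance functions, as a global penalty, by Wong & Zhang (2019) and Wang *et al.* (2022).

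Section 2 specifies the model and Section 3 constructs the estimators. Section 4 states the results and Section 5 discusses their scope. All proofs are in the Appendix.

## 2. The Model

The $j$th measurement on the $i$th unit is made at time $t_{ij}\in[0,1]$, and

$$y_{ij}=x_{ij}'\beta+\mu(t_{ij})+w_i(t_{ij})+z_{ij}\qquad(i=1,\ldots,n;\ j=1,\ldots,m).\tag{1}$$

The $w_i$ are independent copies of a zero mean process $w$, and the $z_{ij}$ are independent, identically distributed errors with mean zero. The vectors $t_i=(t_{i1},\ldots,t_{im})$, whose entries are not arranged in increasing order, are independent with density $\pi$ on $[0,1]^m$. Processes, errors and times are mutually independent. We wish to estimate

$$\Gamma(t,u)=\operatorname{cov}\{w(t),w(u)\}$$

and its eigenfunctions. We write $Y=\mu+w$, and omit the term $x_{ij}'\beta$ until the Corollary in Section 4.2.

The norm and inner product of $L^2$, on the unit interval or square, are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $(f\otimes g)(t,u)=f(t)g(u)$. For a random variable, $|X|_8=(\mathrm EX^8)^{1/8}$. For a matrix, $\|A\|_q$ is the $\ell_q$ norm of the singular values, so that $\|A\|_1$ is the nuclear norm and $\|A\|_2$ the Euclidean norm. The signs $\lesssim$ and $\asymp$ denote inequality and equality up to constants which depend neither on $n$ nor on the resolution level.

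## 3. Covariance Estimation

### 3.1. Unbiased Estimates of Coefficients

Let $s>0$ be the smoothness of $Y$, as defined in Section 4.1, and fix an integer $R\ge\max(s,2)$. We use the orthonormal basis of Alpert (1993), arranged in levels $h=1/2,1/4,1/8,\ldots$. Level $1/2$ spans the functions which are polynomials of degree less than $R$ on each quarter of $[0,1]$. For $h\le1/4$, level $h$ contains $R$ functions for each dyadic interval $I$ of length $h$. They vanish outside $I$, are polynomials of degree less than $R$ on each half of $I$, and are orthogonal to all polynomials of degree less than $R$.

Thus the number of functions at level $h$ is of order $1/h$. Each is $O(h^{-1/2})$, and only a bounded number are non-zero at any point.

Put $\alpha_l=\min\{(s-l+1)_+,1\}$ and

$$S(\alpha,h)=\int_0^1\max(u,h)^{-2\alpha}\,du,\qquad J_a(h)=\prod_{l=1}^{a-1}S(\alpha_l,h),\tag{2}$$

with $J_1=1$. Note that $S(\alpha,h)$ is of order $1$, $\log(1/h)$ or $h^{1-2\alpha}$ according as $\alpha$ is less than, equal to or greater than $1/2$.

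Consider one unit, and a basis function $\psi$ at level $h\le1/4$ with interval $I$. Let $f_l$ be the probability density on $\{t\in[0,1]:\operatorname{dist}(t,I)\ge h\}$ proportional to $\operatorname{dist}(t,I)^{-2\alpha_l}$. From one, two or three measurements we form

$$\begin{aligned}
U^{(1)}_\psi&=\psi(t_1)\,y_1,\\
U^{(2)}_\psi&=\psi(t_1)\,(y_1-y_2)\,f_1(t_2),\\
U^{(3)}_\psi&=\psi(t_1)\,\{y_1-\ell(t_1)\}\,h^{-1}1(t_2\in I)\,f_2(t_3),
\end{aligned}\tag{3}$$

where $\ell$ is the straight line through $(t_2,y_2)$ and $(t_3,y_3)$. At level $1/2$ all three are defined as $\psi(t_1)y_1$. Because $\psi$ is orthogonal to straight lines, the subtractions in (3) introduce no bias.

For levels $h\le k$, let $M_{hk}$ be the matrix with entries $\mathrm E[\langle Y,\psi\rangle\langle Y,\tilde\psi\rangle]$, where $\psi$ runs through level $h$ and $\tilde\psi$ through level $k$. We call this a block. A *split* is a pair $(a,b)$ with $a+b\le m$. Given a split, let $Z_i$ be the matrix with entries

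$$U^{(a)}_\psi U^{(b)}_{\tilde\psi}\big/\pi(t_i),\tag{4}$$

where the first factor uses the first $a$ measurements on unit $i$ and the second uses the next $b$. The average $\bar Z_{hk}=n^{-1}\sum_iZ_i$ estimates $M_{hk}$.

### 3.2. The Estimators

Let $a_0=1$ if $s<1/2$, let $a_0=3$ if $m\ge4$ and $s\ge3/2$, and let $a_0=2$ otherwise. Given a cut-off $H$, the estimator $\hat\mu$ has as its coefficients the averages of $U_\psi^{(a_0)}/\pi(t_i)$ at levels $h\ge H$, and zero at finer levels.

For the covariance function we use the split

- $(1,1)$ if $s<1/2$;
- $(2,1)$ if $s=1/2$, or if $m=3$ and $s>1/2$;
- $(3,1)$ if $m=4$ and $s\ge2$;
- $(3,2)$ if $m=5$ and $s\ge3/2$;
- $(3,3)$ if $m\ge6$ and $s\ge3/2$;
- $(2,2)$ otherwise.

We shall see that $\|M_{hk}\|_1\le C_0(hk)^s$ for a known constant $C_0$. Let $\hat M_{hk}$ be the Euclidean projection of $\bar Z_{hk}$ onto the set of matrices obeying this bound. It is computed by soft thresholding of the singular values. The estimator $\hat\Gamma$ is the kernel with blocks $\hat M_{hk}$ for $H\le h\le k$, completed by symmetry, minus $\hat\mu\otimes\hat\mu$. Blocks with $h=k$ are averaged with their transposes.

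For eigenfunctions no projection is needed. We define $\tilde\Gamma$ in the same way from the blocks $\bar Z_{hk}$ with $hk\ge H$, using the split $(a_0,1)$.

## 4. Asymptotic Behaviour

### 4.1. Assumptions

We let $n\to\infty$ with $m$ fixed, and assume the following.

(a) The density $\pi$ is known, and is bounded away from zero and infinity.

(b) As a function of $t$ with values in $L^8$, $Y(t)$ has $r=\lceil s\rceil-1$ derivatives. For a fixed constant $L$,
$$|Y^{(j)}(t)|_8\le L\quad(0\le j\le r),\qquad |Y^{(r)}(t)-Y^{(r)}(u)|_8\le L|t-u|^{s-r}.$$

(c) $|z_{ij}|_8\le\sigma$, where $\sigma$ is bounded and may depend on $n$.

For a Gaussian process, (b) is the usual mean-square Hölder condition. The correlation functions $\exp(-\theta|u|^d)$ considered by Moyeed & Diggle correspond to $s=d/2$ when $d<2$, and to arbitrary $s$ when $d=2$.

Let $\xi_h$ be the vector of coefficients of $Y$ at level $h$. Taylor expansion gives $|\langle Y,\psi\rangle|_8\lesssim h^{s+1/2}$, and hence

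$$\mathrm E|\xi_h|^2\lesssim h^{2s},\qquad \|M_{hk}\|_1=\|\mathrm E\xi_h\xi_k'\|_1\le \mathrm E\big(|\xi_h|\,|\xi_k|\big)\le C_0(hk)^s.\tag{5}$$

We call $r_n$ the *optimal rate* for a given loss if two conditions hold. First, some estimator has loss $O_p(r_n)$, uniformly over the models satisfying (b) and (c). Second, there is $c>0$ such that, for large $n$, every estimator has loss at least $cr_n$ with probability at least $c$ under one of these models. All our lower bounds use Gaussian processes with $\mu=0$.

### 4.2. Theorems

The first two lemmas concern the accuracy of a single block. In the first, expectations are taken with the times fixed, and the times are then integrated over the unit cube.

**Lemma 1.** *Let $\psi$ be at level $h$ and $U=U_\psi^{(a)}$. Suppose that $\sigma\lesssim h^s$ if $a>1$, and that $s>1$ if $a=3$. Then*

$$\int\mathrm E(U\mid Y)\,dt=\langle Y,\psi\rangle,\qquad\int|U|_8^2\,dt\lesssim J_a(h)^{-1}.$$

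*If $a=1$, or if $a=2$ and $s\ge1/2$, then also $\int|U|_8^4\,dt\lesssim h^{-a}J_a(h)^{-2}$.*

**Lemma 2.** *Let $h\le k$, let $(a,b)$ be the split used for $\hat\Gamma$, and suppose that $\sigma\lesssim h^s$ if $a>1$. Put*

$$v=\{nhk\,J_a(h)J_b(k)\}^{-1},\qquad B=(hk)^{2s}.$$

*Then $\mathrm E\|\hat M_{hk}-M_{hk}\|_2^2\lesssim\min(v,B)$. If $a,b\le2$ and $nh^{a-1}k^b\ge1$, then*

$$\mathrm E\|\hat M_{hk}-M_{hk}\|_2^2\lesssim\min\{v,\;B,\;(v^2Bk)^{1/3}\}.\tag{6}$$

*These conclusions also hold for the split $(1,1)$ with any $s$.*

The first two terms in (6) are the usual variance and squared bias. The third, with its extra factor $k$, is the gain from the nuclear-norm constraint.

**Theorem 1.** *Assume (a)–(c). Let $m\ge3$ and $s>0$, let $r_n$ be as in Table 1, and suppose that $\sigma^2=O(r_n)$. Then $r_n$ is the optimal rate for estimating $\Gamma$ under integrated squared error. It is attained by $\hat\Gamma$ with $H^{2s}=r_n$.*

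TABLE 1

*The optimal rate $r_n$ for the covariance function*

| | $m=3$ | $m=4$ | $m=5$ | $m\ge6$ |
|---|---|---|---|---|
| $s<1/2$ | $n^{-2s/(2s+1)}$ | $n^{-2s/(2s+1)}$ | $n^{-2s/(2s+1)}$ | $n^{-2s/(2s+1)}$ |
| $s=1/2$ | $(n\log n)^{-1/2}$ | $(n\log n)^{-1/2}$ | $(n\log n)^{-1/2}$ | $(n\log n)^{-1/2}$ |
| $1/2<s<1/\sqrt2$ | $n^{-s}$ | $n^{-s}$ | $n^{-s}$ | $n^{-s}$ |
| $s=1/\sqrt2$ | $n^{-s}\log n$ | $n^{-s}$ | $n^{-s}$ | $n^{-s}$ |
| $1/\sqrt2<s<1$ | $n^{-(4s+1)/(2s+4)}$ | $n^{-s}$ | $n^{-s}$ | $n^{-s}$ |
| $1\le s<3/2$ | $n^{-(4s+1)/(4s+2)}$ | $(\log n)^2/n$ | $(\log n)^2/n$ | $(\log n)^2/n$ |
| $s=3/2$ | $n^{-7/8}$ | $(\log n)^2/n$ | $(\log n)/n$ | $(\log\log n)^2/n$ |
| $3/2<s<2$ | $n^{-(4s+1)/(4s+2)}$ | $(\log n)^2/n$ | $1/n$ | $1/n$ |
| $s\ge2$ | $n^{-(4s+1)/(4s+2)}$ | $(\log n)/n$ | $1/n$ | $1/n$ |

Discarding measurements cannot help, so the lower bounds for $m=3$ also apply when $m<3$. With $\sigma=0$, therefore, root-$n$ estimation of $\Gamma$ is possible exactly when $m\ge5$ and $s>3/2$.

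The number five can be understood as follows. Two times fall within $h$ of each other with probability of order $h$, and for a differentiable process their difference in response then has variance of order $h^2$. This multiplies the information about each coefficient at level $h$ by $1/h$, which just offsets the number of coefficients. A third measurement makes the variances summable over levels. A covariance has two arguments, but only the one at the finer level needs the third measurement.

For principal components define, for $m\ge3$,

$$q_n=\begin{cases}
n^{-2s/(2s+1)}&(s<1/2),\\
(n\log n)^{-1/2}&(s=1/2),\\
n^{-s}&(1/2<s<1),\\
(\log n)/n&(1\le s<3/2,\ \text{or } s\ge3/2\text{ and }m=3),\\
(\log\log n)/n&(s=3/2,\ m\ge4),\\
1/n&(s>3/2,\ m\ge4).
\end{cases}\tag{7}$$

**Theorem 2.** *Assume (a)–(c), with $m\ge3$ and $\sigma^2=O(q_n)$. Fix $l$ and $\delta>0$, and consider models whose $l$th largest eigenvalue is positive, simple and at distance at least $\delta$ from the rest of the spectrum. Let $\phi$ be its unit eigenfunction, and let $\tilde\phi$ be the $l$th unit eigenfunction of $\tilde\Gamma$ with $H^{2s}=q_n$. Then $\min_\pm\|\tilde\phi\pm\phi\|^2=O_p(q_n)$, uniformly. For $l=1$ and sufficiently small $\delta$, this rate is optimal.*

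**Theorem 3.** *Assume (a)–(c), with $m\ge2$, $s>0$ and $\sigma>0$ fixed. Then the conclusions of Theorems 1 and 2 hold with $r_n=q_n=n^{-2s/(2s+1)}$, the estimators being computed with $a_0=a=b=1$.*

The upper bounds in Theorem 3 use (b) only through (5) and the boundedness of $|Y(t)|_8$. Given bounded eighth moments, they therefore also cover the Sobolev condition $\mathrm E\int(Y^{(s)})^2\le L^2$ for integer $s$.

The lower bounds rest on the next lemma, which shows that $J_a$ also limits the information available. Let $s_0=s$ if $s$ is not an integer, and $s_0=s+1/4$ if it is. Define $\alpha_l^0$ and $J_a^0$ as in (2), with $s_0$ in place of $s$. Let $\Gamma_0$ be the stationary covariance with spectral density $(1+\omega^2)^{-s_0-1/2}$. For a function $f$ put $Q(f)=f(t)'V_0^{-1}f(t)$, where $f(t)$ and $V_0$ contain the values of $f$ and $\Gamma_0$ at the $m$ times of one unit. A *bump of width $h$* is a function supported on an interval of length at most $h$, whose $j$th derivative is $O(h^{-j-1/2})$ for $0\le j\le s_0+2$.

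**Lemma 3.** *Let $\psi$ be a bump of width $h$. If one of the times lies in its support, and $d_1\le\cdots\le d_{m-1}$ are the distances from this time to the others, then*

$$Q(\psi)\lesssim h^{-1}\prod_{l=1}^{m-1}\max(d_l,h)^{-2\alpha^0_l}.\tag{8}$$

*Consequently $\mathrm EQ(\psi)\lesssim J_m^0(h)$. If $\psi$ is supported in $[0,1/4]$, and $\tilde\psi$ is a bump of width $k$ supported in $[3/4,1]$, then*

$$\mathrm E[Q(\psi)Q(\tilde\psi)]\lesssim J^0(h,k),\qquad\text{where }J^0(h,k)=\max_{a+b=m;\ a,b\ge1}J^0_a(h)J^0_b(k).\tag{9}$$

Finally we restore the covariates, using the covariate model of Moyeed & Diggle.

**Corollary.** *In (1), let $x_{ij}=g(t_{ij})+\eta_{ij}$. Suppose that the $\eta_{ij}$ are independent of each other and of everything else, with a fixed distribution having mean zero, non-singular covariance and finite eighth moments. Suppose also that $\mu$ and $g$ have bounded Hölder norms of order $\max(s,1)$. Then the rates in Theorems 1–3 are unchanged when $\beta$ is unknown.*

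## 5. Discussion

The two sources of within-unit variation in (1) have very different consequences. Consider a twice differentiable process. With measurement error of fixed size, the optimal squared error for $\Gamma$ is $n^{-4/5}$ for every fixed $m\ge2$. Without it, the optimal error is $n^{-9/10}$ for three measurements, $(\log n)/n$ for four and $1/n$ for five. At the smoothness of the exponential correlation model, $s=1/2$, the gain is only logarithmic.

The gain depends on closely spaced measurements having positive probability, as (a) ensures. Our estimators also use the values of $\pi$, $s$ and $L$, and we have not considered adaptation to them.

Three cases remain open. For $m=2$ without measurement error we have the upper bound $n^{-2s/(2s+1)}$, but do not claim that it is always optimal. We have not found the rate when $\sigma^2$ tends to zero more slowly than $r_n$. Lastly, the upper bounds apply to stationary processes, but the lower bounds use non-stationary ones, so an assumption of stationarity may permit faster rates.

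## Appendix: Proofs of Theorems

**Proof of Lemma 1.** If $a=1$ or $h=1/2$, use $|y_1|_8\lesssim1$, $\int\psi^2=1$ and $\int\psi^4\lesssim1/h$.

Otherwise, the quantity subtracted from $y_1$ is a polynomial in $t_1$ of degree at most one, and so integrates to zero against $\psi$. The remaining factors in (3) are probability densities. This proves the first statement.

Put $d=\operatorname{dist}(t_a,I)\ge h$ and $\alpha=\alpha_{a-1}$. For $a=2$ we have $|Y(t_1)-Y(t_2)|_8\lesssim d^\alpha$. For $a=3$, the contribution of $Y$ to $y_1-\ell(t_1)$ is $(t_1-t_2)(t_1-t_3)$ times the second divided difference of $Y$. That divided difference is the difference of two averages of $Y'$, divided by the range of the three times, so its norm is $O(d^{\alpha-1})$. The measurement errors enter with coefficients at most 2 in modulus, and $\sigma\lesssim h^s\le h^{a-2}d^\alpha$.

In both cases, therefore, the difference in (3) has norm $O(h^{a-2}d^\alpha)$. Since $f_{a-1}\asymp d^{-2\alpha}/S(\alpha,h)$, integration gives

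$$\int|U|_8^2\,dt\lesssim h^{a-2}/S(\alpha,h)\asymp J_a(h)^{-1}.$$

For $a=2$ we obtain similarly $\int|U|_8^4\,dt\lesssim h^{-1-2\alpha}S(\alpha,h)^{-3}$. The last statement follows because $S(\alpha,h)\ge h^{1-2\alpha}$.

**Proof of Lemma 2.** Drop the suffixes $h,k$ and write $J=J_a(h)J_b(k)$. The two factors in (4) involve different errors, so Lemma 1 gives $\mathrm EZ_i=M$. By the Cauchy–Schwarz inequality and (a), each entry of $Z_i$ has second moment $O(1/J)$. Hence $D=\bar Z-M$ satisfies $\mathrm E\|D\|_2^2\lesssim v$.

Put $\Delta=\hat M-M$. By (5), $M$ belongs to the convex set onto which we project, so

$$\|\Delta\|_2^2\le\operatorname{tr}(D'\Delta),\qquad\|\Delta\|_2\le\|\Delta\|_1\le2C_0B^{1/2}.$$

This gives the bound $\min(v,B)$. Hölder's inequality also gives

$$\|\Delta\|_2^2\le\|D\|_4\|\Delta\|_{4/3}\le\|D\|_4\|\Delta\|_1^{1/2}\|\Delta\|_2^{1/2},$$

whence $\mathrm E\|\Delta\|_2^2\lesssim(B\,\mathrm E\|D\|_4^4)^{1/3}$. It remains to show that $\mathrm E\|D\|_4^4\lesssim v^2k$.

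Put $D_i=Z_i-M$ and expand $\operatorname{tr}(DD'DD')$. Terms containing some index exactly once have mean zero, and

$$\mathrm E\operatorname{tr}(D_1D_2'D_1D_2')\le\mathrm E\|D_1D_2'\|_2^2=\|\mathrm ED_1'D_1\|_2^2.$$

Therefore

$$\mathrm E\|D\|_4^4\lesssim n^{-2}\big(\|\mathrm EZ_1Z_1'\|_2^2+\|\mathrm EZ_1'Z_1\|_2^2\big)+n^{-3}\mathrm E\|Z_1\|_2^4.\tag{10}$$

Only a bounded number of entries of $Z_1$ are non-zero. Thus $Z_1Z_1'$ and $Z_1'Z_1$ are dominated by constant multiples of their diagonals, and their expectations have spectral norms $O\{1/(kJ)\}$ and $O\{1/(hJ)\}$. Their dimensions are of order $1/h$ and $1/k$, so the first term of (10) is $O\{v^2(h+k)\}=O(v^2k)$.

By the same sparsity and Lemma 1, $\mathrm E\|Z_1\|_2^4\lesssim h^{-a-1}k^{-b-1}J^{-2}$. The second term of (10) is therefore $O\{v^2/(nh^{a-1}k^{b-1})\}=O(v^2k)$.

**Proof of Lemma 3.** Let $\|\cdot\|_*$ be the Sobolev norm of order $s_0+1/2$ on the line. Fourier inversion and the Cauchy–Schwarz inequality give $\{c'f(t)\}^2\lesssim\|f\|_*^2\,c'V_0c$ for every vector $c$. Hence

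$$Q(f)\lesssim\|f\|_*^2.\tag{11}$$

It suffices to find a function of small norm which agrees with $\psi$ at the $m$ times.

Let $\tau_0$ be the given time and $\tau_l$ the time at distance $d_l$ from it. Put $N=\min(\lfloor s_0\rfloor,m-1)$. Let $d=d_{N+1}$ if $N<m-1$, and $d=1$ otherwise. If $d\le2h$, then (8) follows from $\|\psi\|_*^2\lesssim h^{-1-2s_0}$.

Suppose that $d>2h$. Let $P$ be the polynomial interpolating $\psi$ at $\tau_0,\ldots,\tau_N$. Let $\chi$ be a smooth function supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. Since $\psi$ vanishes at distances greater than $d/2$ from $\tau_0$, the function $f(t)=\chi\{(t-\tau_0)/d\}P(t)$ agrees with $\psi$ at all $m$ times. In Newton's form,

$$P(t)=\sum_{j=0}^N\psi[\tau_0,\ldots,\tau_j]\prod_{l<j}(t-\tau_l).$$

Call $\tau_l$ far if $d_l>2h$. As $\psi$ vanishes at far times, $\psi[\tau_0,\ldots,\tau_j]$ equals the divided difference of $\psi(t)/\prod_{\text{far }l\le j}(t-\tau_l)$ over the remaining times. On the support of $\psi$, each far factor has modulus at least $\max(d_l/2,h)$. Bounding the divided difference by a derivative gives

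$$|\psi[\tau_0,\ldots,\tau_j]|\lesssim h^{-1/2}\prod_{l=1}^j\max(d_l,h)^{-1}.$$

By scaling, $\chi\{(t-\tau_0)/d\}\prod_{l<j}(t-\tau_l)$ has norm $O(d^{j-s_0})$. Since $\max(d_l,h)\le d$ for $l\le N$, it follows that

$$\|f\|_*\lesssim h^{-1/2}d^{N-s_0}\prod_{l=1}^N\max(d_l,h)^{-1},$$

which proves (8).

We have $Q(\psi)=0$ unless some time lies in the support of $\psi$. Summing (8) over the choice of that time and the ordering of the others, and integrating, gives the bound on $\mathrm EQ(\psi)$.

For (9), each support must contain a time. No other time can be within $1/4$ of both of these, and distances of at least $1/4$ contribute bounded factors to (8). Sum over the assignments of the remaining $m-2$ times to the two bumps, and integrate as before.

**Proof of Theorem 1: upper bound.** By (5), blocks with $h<H$ contribute $O(H^{2s})=O(r_n)$. For the other blocks $\sigma\lesssim h^s$, so Lemmas 1 and 2 apply. Direct evaluation of (2) shows that

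$$\sum_{h\ge H}\{nhJ_{a_0}(h)\}^{-1}\lesssim q_n\qquad\text{whenever }H^{2s}\gtrsim q_n.\tag{12}$$

As $q_n\lesssim r_n$, we have $\mathrm E\|\hat\mu-\mu\|^2\lesssim r_n$. The squared error of $\hat\mu\otimes\hat\mu$ is therefore $O_p(r_n)$, and it remains to sum the bounds of Lemma 2.

Suppose first that $m\ge4$ and $s\ge1$. Write $h=2^{-i}$ and $k=2^{-j}$, where $1\le j\le i\lesssim\log n$.

- For the split $(2,2)$, $nv\asymp1$, with sum $O\{(\log n)^2\}$.
- For the split $(3,1)$, $nv\asymp2^{j-i}$, with sum $O(\log n)$.
- For $s=3/2$, the splits $(3,2)$ and $(3,3)$ give $nv\asymp1/i$ and $1/(ij)$, with sums $O(\log n)$ and $O\{(\log\log n)^2\}$.
- For $s>3/2$ and $m\ge5$, $nv\lesssim2^{-i(2\alpha_2-1)}$, with bounded sum.

These agree with Table 1.

In the remaining cases $a,b\le2$. For the split $(1,1)$, the condition for (6) holds because $H\ge1/n$. For the other splits it can fail only if $nhk^2<1$, which implies $hk<n^{-2/3}$. The sum of $B$ over such blocks is $O(n^{-4s/3}\log n)=o(r_n)$.

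We may therefore work with the right side of (6), which we call $e$. Taking weighted geometric means of its three terms gives

$$e\le v^\vartheta B^{1-\vartheta}k^{\kappa(\vartheta)},\qquad\kappa(\vartheta)=\min(\vartheta/2,\,1-\vartheta),\qquad0\le\vartheta\le1.\tag{13}$$

Fix $k$, suppose that $v\asymp Ah^{-\gamma}$ with $\gamma>0$, and put $\vartheta=2s/(2s+\gamma)$. Then $v^\vartheta B^{1-\vartheta}$ has the same order for all $h$. Apply (13) at $\vartheta\pm\epsilon$, and note that $\min(v/B,B/v)^\epsilon$ has a bounded sum over dyadic $h$. For any small $\epsilon>0$ this yields

$$\sum_he\lesssim A^\vartheta k^{2s(1-\vartheta)+\kappa(\vartheta)-\epsilon}.\tag{14}$$

If $\vartheta>2/3$, the same argument with $Bk$ in place of $B$ gives (14) with $\epsilon=0$. There are five cases.

(i) For the split $(1,1)$, $A=1/(nk)$ and $\gamma=1$. The bound (14) is $n^{-2s/(2s+1)}$ times a positive power of $k$, which is summable over $k$.

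(ii) For $s=1/2$, blocks with $h\ge n^{-1/8}$ contribute $O(n^{-3/4})$. The others have $v\lesssim1/(hk\,n\log n)$, so (i) applies with $n\log n$ in place of $n$.

(iii) For $m\ge4$ and $1/2<s<1$, we have $A=k^{2s-2}/n$, $\gamma=2-2s$ and $\vartheta=s$. The bound (14) is $n^{-s}$ times a positive power of $k$.

(iv) For $m=3$ and $1/2<s<1$, we have $A=1/(nk)$ and $\vartheta=s$. Apart from $\epsilon$, the power of $k$ in (14) is $s(3/2-2s)$ for $s\le2/3$ and $1-2s^2$ for $s>2/3$. It is positive if $s<1/\sqrt2$, giving the rate $n^{-s}$. If $s\ge1/\sqrt2$, we also sum the third term of (6) over $h\le k$, and obtain

$$\sum_{h\le k}e\lesssim\min\{n^{-s}k^{1-2s^2},\;n^{-2/3}k^{(8s-5)/3}\}.$$

Use the first bound for $k\ge n^{-1/(2s+4)}$ and the second for smaller $k$. The total is $O(n^{-s}\log n)$ if $s=1/\sqrt2$, and $O(n^{-(4s+1)/(2s+4)})$ otherwise.

(v) For $m=3$ and $s\ge1$, $v\asymp1/(nk)$. By (13), for $0<\epsilon\le1/3$,

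$$\sum_{h\le k}e\lesssim(nk)^{-1}(nk^{4s+2})^\epsilon.$$

Take $\epsilon=1/(8s+4)$ for $k\ge n^{-1/(4s+2)}$ and $\epsilon=1/3$ for smaller $k$. Both sums over $k$ are geometric, and are $O(n^{-(4s+1)/(4s+2)})$.

**Proof of Theorem 2: upper bound.** The eigenvalue $\lambda$ of $\phi$ is at least $\delta$. Since $\phi=\Gamma\phi/\lambda$, (5) shows that its coefficient vector at level $k$ satisfies $|\phi_k|\lesssim k^s$.

Whichever of $h$ and $k$ is the finer level, a unit's contribution to block $(h,k)$ has a bounded number of non-zero entries. Each entry has second moment $O\{1/J_{a_0}(h)\}$. Thus

$$\mathrm E|(\bar Z_{hk}-M_{hk})\phi_k|^2\lesssim k^{2s}/\{nhJ_{a_0}(h)\}.$$

Sum over $k$ by Minkowski's inequality and then over $h$ by (12). The omitted blocks, applied to $\phi$, have norm at most a constant times

$$\sum_kk^s\Big\{\sum_{h<H/k}(hk)^{2s}\Big\}^{1/2}\lesssim H^s.$$

Together with $\mathrm E\|\hat\mu-\mu\|^2\lesssim q_n$, this gives $\|(\tilde\Gamma-\Gamma)\phi\|^2=O_p(q_n)$. Moreover,

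$$\|\tilde\Gamma-\Gamma\|^2=O_p\big[\{(nH)^{-1}+H^{2s}\}\log n\big]=o_p(1).$$

With probability tending to one, therefore, every eigenvalue of $\tilde\Gamma$ other than the $l$th is at distance at least $\delta/2$ from $\lambda$. As in Davis & Kahan (1970), the component of $\phi$ orthogonal to $\tilde\phi$ then has norm at most $2\|(\tilde\Gamma-\lambda)\phi\|/\delta=2\|(\tilde\Gamma-\Gamma)\phi\|/\delta$.

**Proof of Theorems 1 and 2: lower bounds.** We begin with four preliminaries.

The first is a form of Assouad's lemma (see Tsybakov, 2009). Let models be indexed by sign vectors $\theta$ in a set $G$ containing at least three quarters of a cube. Suppose that the squared distance between the targets at $\theta$ and $\tilde\theta$ is at least a constant times $\sum_jc_j^2\,1(\theta_j\ne\tilde\theta_j)$. Suppose also that models differing in one sign have bounded Kullback–Leibler divergence. Then $\sum_jc_j^2$ is a lower bound in the sense of Section 4.1.

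To see this, replace an estimate by the nearest target. For each $j$, at least half of the pairs differing in sign $j$ lie in $G$, and within each such pair the sum of the two error probabilities is bounded below. The weighted number of wrong signs thus has mean at least a constant times its maximum $\sum_jc_j^2$, and the claim follows.

Second, let two zero mean normal distributions have covariance matrices $V_1,V_2\ge V_0$, and put $\Delta=V_1-V_2$. The sum of their two divergences is

$$\tfrac12\operatorname{tr}(\Delta V_1^{-1}\Delta V_2^{-1})\le\tfrac12\operatorname{tr}(\Delta V_0^{-1}\Delta V_0^{-1}).$$

Hence, if two covariance functions dominate a fixed multiple of $\Gamma_0$ and differ by $f\otimes g+g\otimes f$, the divergence for $n$ units is

$$O\{n\,\mathrm E[Q(f)Q(g)]\}.\tag{15}$$

Third, take sufficiently smooth compactly supported orthonormal wavelets. For each dyadic $h\le h_0$, with $h_0$ a small constant, they provide of order $1/h$ bumps $\psi$ of width $h$ in $[0,1/4]$, with bounded overlap. They provide similar bumps $\tilde\psi$ in $[3/4,1]$. We call these left and right bumps; together they form an orthonormal system.

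A series in the bumps of one width $h$, with coefficients of $L^8$ norm $O(h^{s+1/2})$, has $j$th derivative of norm $O(h^{s-j})$. It therefore satisfies (b) with a bounded constant. For $s<1$ the same is true of a sum of such series over distinct widths, because $\sum_h\min(h^s,h^{s-1}u)\lesssim u^s$. The Gaussian process with covariance $\Gamma_0$ also satisfies (b) with a bounded constant. We multiply all processes below by a small fixed number to meet the given $L$.

Fourth, a matrix of independent random signs with at most $N$ rows and columns has spectral norm exceeding $C\sqrt N$ with probability at most $2e^{-C'N}$. Here $C'$ can be made arbitrarily large by increasing $C$ (Vershynin, 2018, Theorem 4.4.5).

*Construction A: one factor.* Let $\phi_0$ be a fixed right bump. Let $f_\theta=\sum_hc_h\sum_\psi\theta_\psi\psi$ be a sum of left bumps, and put

$$\Gamma_\theta=\epsilon\Gamma_0+(\phi_0+f_\theta)\otimes(\phi_0+f_\theta),$$

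where $\epsilon$ is a small constant. In each use, $\|f_\theta\|\to0$. Restricting the kernels to $[0,1/4]\times[3/4,1]$ shows that $\|\Gamma_\theta-\Gamma_{\tilde\theta}\|\ge\|f_\theta-f_{\tilde\theta}\|$.

The leading eigenvalue is isolated. Its eigenfunction is proportional to $u=\phi_0+g_\theta$, where $g_\theta$ is orthogonal to $\phi_0$ and $\|g_\theta\|\le1/2$. Let $\Pi$ be the projection orthogonal to $\phi_0$. Resolving the eigenvalue equation along and orthogonally to $\phi_0$ gives

$$f_\theta=g_\theta+\epsilon\,\frac{\langle\Gamma_0u,\phi_0\rangle g_\theta-\Pi\Gamma_0u}{1+\langle f_\theta,g_\theta\rangle}.$$

The last term has Lipschitz constant $O(\epsilon)$ in $(f_\theta,g_\theta)$. Hence $\|f_\theta-f_{\tilde\theta}\|\le2\|g_\theta-g_{\tilde\theta}\|$, and the construction serves for both losses.

If $s<1$, use one width with $h^{2s}\asymp q_n$, and $c_h^2=h^{2s+1}$. Revealing each unit's normal coefficient of $\phi_0+f_\theta$ can only increase the divergence, and turns a change of sign into a shift in mean. The divergence is thus at most a constant times

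$$nc_h^2\,\mathrm EQ(\psi)\lesssim nh^{2s+1}S(s,h)\asymp1.$$

The resulting lower bound is $c_h^2/h\asymp q_n$.

If $s\ge1$, use all widths $n^{-\zeta}\le h\le h_0$, with $c_h^2=1/\{nJ^0_{m-1}(h)\}$. For small enough $\zeta>0$, both the Hölder norm of $f_\theta$ and $J_m^0(h)\|f_\theta\|_*^2$ tend to zero, uniformly. The same holds for the function $f^\circ$ obtained by deleting one term. Changing that term's sign changes $\Gamma_\theta$ by $\pm2c_h\psi\otimes(\phi_0+f^\circ)$ plus its transpose. By (9), (11) and (15), the divergence is bounded. The lower bound is

$$\sum_h\{nhJ^0_{m-1}(h)\}^{-1}\asymp q_n.$$

This completes Theorem 2. It also proves Theorem 1 for $s<1/\sqrt2$, and for $m\ge4$ with $s<1$.

*Construction B: blocks of high rank.* For each pair $h\le k$ in a collection specified below, add to $\Gamma_0$ the kernel

$$c_{hk}\Big\{\sum_{\psi,\tilde\psi}\theta_{\psi\tilde\psi}(\psi\otimes\tilde\psi+\tilde\psi\otimes\psi)+Ch^{-1/2}\Big(\sum_\psi\psi\otimes\psi+\sum_{\tilde\psi}\tilde\psi\otimes\tilde\psi\Big)\Big\}.\tag{16}$$

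Here $\psi$ runs through the left bumps of width $h$, and $\tilde\psi$ through the right bumps of width $k$. Let $G$ be the set on which every sign matrix has spectral norm at most $Ch^{-1/2}$. There are $O\{\log(1/h)\}$ pairs for each $h$, so $G$ contains three quarters of the cube when $C$ is large. On $G$, each kernel (16) is non-negative definite.

By (9) and (15), the divergences are bounded provided that $nc_{hk}^2J^0(h,k)\lesssim1$. The lower bound is then $\sum c_{hk}^2/(hk)$.

For $m=3$ and $s>1/\sqrt2$, use a single pair $h=k$ with $c_{hh}^2=h^{4s+3}$. The added coefficients have variance $O(h^{2s+1})$, so (b) holds. We have $J^0(h,h)\asymp h^{1-2\min(s,1)}$. We may thus take $h\asymp n^{-1/(2s+4)}$ if $s<1$, and $h\asymp n^{-1/(4s+2)}$ if $s\ge1$. The lower bound is $h^{4s+1}\asymp r_n$.

For $m\ge4$ and $s\ge1$, use all pairs $n^{-\zeta}\le h\le k\le h_0$, with $c_{hk}^2=1/\{nJ^0(h,k)\}$. For small $\zeta$ the added process has Hölder norm tending to zero. The lower bound is $n^{-1}\sum\{hkJ^0(h,k)\}^{-1}$, which is always at least of order $1/n$. Writing $h=2^{-i}$ and $k=2^{-j}$, we can say more in the following cases.

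- If $s<3/2$, then $hkJ^0(h,k)\asymp1$ for all pairs, giving $(\log n)^2/n$.
- If $m=4$ and $3/2\le s<2$, then $J_3^0(h)\lesssim h^{-s}$. Hence $hkJ^0(h,k)\lesssim1$ whenever $(s-1)i\le j\le i$, again giving $(\log n)^2/n$.
- If $m=4$ and $s\ge2$, then $h^2J^0(h,h)\asymp1$, giving $(\log n)/n$.
- If $s=3/2$, then $hkJ^0(h,k)$ is of order $i$ for $m=5$ and of order $ij$ for $m\ge6$. These give $(\log n)/n$ and $(\log\log n)^2/n$.

*Construction C: the case $m=3$, $s=1/\sqrt2$.* Let $k$ run through the powers of $1/4$ in $[n^{-1/8},n^{-1/16}]$. Pair each with the largest dyadic $h\le n^{-1/2}k^{-s-1}$. Then $h=o(k)$, and different $k$ have different $h$.

For each pair, choose of order $1/h$ left bumps of width $h$. Arrange them in groups of at most $1/k$, with different groups separated by at least $h/k$. For each right bump $\tilde\psi_j$ of width $k$, put $F_j=\sum_\psi\theta_{\psi j}\psi$, and let $F_{jg}$ be the part of this sum belonging to group $g$. With $b^2=k^{2s+1}$ and $c^2=h^{2s+1}k$, add to $\Gamma_0$ the kernel

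$$\sum_j(b\tilde\psi_j+cF_j)\otimes(b\tilde\psi_j+cF_j)+c^2\Big\{Ck^{-1}\sum_\psi\psi\otimes\psi-\sum_{j,g}F_{jg}\otimes F_{jg}\Big\}.$$

The term in braces hides the signs from pairs of times within one group. It is non-negative definite when the sign matrix of each group has squared spectral norm at most $C/k$. Since $1/k\ge n^{1/16}$, this holds for all groups on a proportion of the cube tending to one. The left and right coefficients have variances $O(h^{2s+1})$ and $k^{2s+1}$, so (b) holds.

Changing $\theta_{\psi j}$ changes the covariance by $\pm2c\,\psi\otimes(b\tilde\psi_j+cF)$ plus its transpose, where $F$ is $F_j$ without the group of $\psi$. By (9),

$$b^2c^2\,\mathrm E[Q(\psi)Q(\tilde\psi_j)]\lesssim b^2c^2h^{1-2s}=h^2k^{2s+2}\asymp1/n.$$

The product $Q(\psi)Q(F)$ vanishes unless one time lies in the support of $\psi$ and another, at a distance $u\ge h/k$, lies in that of $F$. The third time is within $u/2$ of at most one of these. Apply (8) to $\psi$ and to the bounded number of bumps in $F$ whose supports contain a time. Integration gives

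$$\mathrm E[Q(\psi)Q(F)]\lesssim h^{-1}\int_{h/k}^1u^{-2s}\big(u^{-2s}+h^{1-2s}\big)\,du\lesssim h^{-4s}k^{2s}.$$

Multiplying by $c^4$ again gives $h^2k^{2s+2}\asymp1/n$, so by (15) the divergences are bounded.

Restricting to $[0,1/4]\times[3/4,1]$, each pair $(h,k)$ contributes to the lower bound an amount of order

$$b^2c^2/(hk)=h^{2s}k^{2s+1}\asymp n^{-s}k^{1-2s^2}=n^{-s}.$$

The number of pairs is of order $\log n$. This completes the proof of Theorem 1.

**Proof of Theorem 3.** With $a=b=1$, Lemmas 1 and 2 require only that $\sigma$ be bounded. Case (i) of the upper bound in Theorem 1, inequality (12) and the upper bound in Theorem 2 then apply for every $s$, with $H=n^{-1/(2s+1)}$.

For the lower bounds, use Construction A with normal measurement errors, a single width $h\asymp n^{-1/(2s+1)}$ and $c_h^2=h^{2s+1}$. Once each unit's coefficient of $\phi_0+f_\theta$ is revealed, the divergence for one change of sign is $O(nc_h^2/\sigma^2)=O(1)$. The lower bound is $h^{2s}$.

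**Proof of the Corollary.** Take the first measurement from each of half of the units and order these by time. Following Yatchew (1997), let $\tilde\beta$ be the least squares coefficient in the regression of successive differences of $y$ on those of $x$.

As $\mu$ and $g$ are Lipschitz, their squared differences have bounded sums. The matrix of sums of squares and products of the differences of $x$ is therefore $n\{\operatorname{var}(\eta_{ij})+o_p(1)\}$. Their sum of products with the differences of $y-x'\beta$ is $O_p(n^{1/2})$. Hence $\tilde\beta-\beta=O_p(n^{-1/2})$, uniformly.

Given $\tilde\beta$, the residuals $y_{ij}-x_{ij}'\tilde\beta$ of the other units follow the model without covariates. They have the same $\Gamma$, mean $\mu+g'(\beta-\tilde\beta)$ and errors $z_{ij}+\eta_{ij}'(\beta-\tilde\beta)$. With probability tending to one, (b) holds with $2L$ in place of $L$. Also $\sigma$ is increased by $O_p(n^{-1/2})$, which is permitted because $r_n$ and $q_n$ are at least of order $1/n$. The upper bounds follow.

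The lower bounds already hold when $\beta$ is known, since the covariates then carry no information about $\Gamma$.
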